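# Four States Make Bellman-ADMM Tight: Resolvent Curvature and the Complexity of Convex-Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng showed that Markovian Bellman-ADMM reaches squared KKT residual $\varepsilon$ in $O(\varepsilon^{-1})$ iterations and $O(\varepsilon^{-2})$ samples. We show that, for convex regularizers, these orders are tight exactly when the MDP has at least four states. The lower bounds use one MDP with four states, sixteen actions, deterministic transitions, and Gaussian reward noise. They hold for all fixed algorithm parameters, every rule for selecting an iterate, and every adaptive schedule of batches of at least logarithmic size. With fewer states, the unchanged algorithm is faster. Its worst-case iteration complexity is $\Theta(\varepsilon^{-1/2})$ for one state and $\Theta(\varepsilon^{-3/4})$ for two. For three states it is $o(\varepsilon^{-1})$, although the exponent cannot be improved. The reason is that the return of an $n$-state MDP can create nonconvexity in only $n-1$ directions. The same threshold governs the Morse–Sard property: KKT values form a null set with at most three states and can fill an interval with four.

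## 1 Introduction

Bellman-ADMM treats the Bellman equation as a constraint. It updates a policy, a value vector, and a multiplier from a fresh empirical model at each iteration. Peng [1, Theorem 5.2] proved that $O(\varepsilon^{-1})$ iterations and $O(\varepsilon^{-2})$ Markov samples give squared KKT residual $\varepsilon$. These are the usual orders in nonconvex optimization, but the standard examples attaining them use a growing dimension or an unbounded domain. A fixed finite MDP offers neither. Can the algorithm be this slow on a fixed MDP, even if it adapts its batch sizes and returns its best iterate?

We answer this question for convex regularizers. Every subproblem is then strongly convex, and all nonconvexity comes from the Bellman constraint. The error in linearizing the return is a product of an occupancy change and a value change. Occupancies have fixed total mass, so this product has only $n-1$ positive directions, whatever the number of actions.

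The argument has three layers. The geometric layer uses these directions to measure the set of objective values at nearly stationary policies. The algorithmic layer bounds the time that Bellman-ADMM can spend in that set. The adversarial layer winds a long track through the same directions and places gates along it. A gate opens only when the reward estimate is very accurate, so each gate costs order $1/\varepsilon$ samples however they are divided into batches.

We obtain three results. First, four states force both orders in [1]. Second, both orders improve with at most three states, and we determine the iteration exponent in every case. Third, the KKT values of convex-regularized MDPs always have measure zero if and only if $n\le3$.

## 2 Related Work

**Lower bounds for stationarity.** In terms of the squared gradient norm, the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$ are optimal for deterministic and stochastic first-order oracles [2, 3]. Drori and Shamir [4] proved lower bounds specific to SGD, the closest precedents for ours. These constructions increase the dimension with the accuracy. The low-dimensional slow trajectories of [5] are unbounded. On a fixed compact domain, specially designed methods beat the dimension-free rate [6, 7]. Our bounds concern Bellman-ADMM itself. Counting gates resembles the probabilistic chain argument of [3], but our noise is Gaussian with a fixed law.

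**Near-critical values.** We use Yomdin's idea of measuring near-critical values [8] and Vavasis's idea of subdividing only the nonconvex directions [9]. We reparametrize the objective as in Kurdyka–Łojasiewicz theory [10]. Our tracks descend from Whitney's example [11], which also inspired the subgradient examples of [12]. Realizing prescribed subgradients by a supremum of affine functions is standard in convex interpolation [13].

**Policy optimization.** The algorithm, Lyapunov function, and sampling estimates come from [1]. Our curvature estimate starts from the performance-difference identity [14]. Without regularization, every KKT policy is optimal under full coverage [1, Section 6]. Corollary 6.3 shows how far this fails with a convex regularizer.

| Result | States | Iterations | Samples |
|---|---|---|---|
| Peng [1] | any | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |
| This paper | $1$ | $\Theta(\varepsilon^{-1/2})$ | $O(\varepsilon^{-3/2})$ |
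| This paper | $2$ | $\Theta(\varepsilon^{-3/4})$ | $\Omega(\varepsilon^{-3/2})$ and $O(\varepsilon^{-7/4})$ |
| This paper | $3$ | $\varepsilon^{-1+o(1)}$ and $o(\varepsilon^{-1})$ | $\varepsilon^{-2+o(1)}$ and $o(\varepsilon^{-2})$ |
| This paper | $\ge4$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |

*Table 1. Our rows give the worst case over convex regularizers, for the best iterate and with constant probability.*

## 3 Problem Formulation and Algorithm

Fix $n$ states, $A$ actions, and a discount $\gamma\in(0,1)$. The training and reset distributions both equal the uniform distribution $\mu$. Mean rewards lie in $[-1,1]$. For a tabular policy $\pi\in\Pi$, put
$$
M_\pi=I-\gamma P_\pi,\qquad R(\pi,V)=M_\pi V-r_\pi,\qquad V^\pi=M_\pi^{-1}r_\pi,\qquad \lambda^\pi=M_\pi^{-\top}\mu .
$$
The norms of $M_\pi^{-1}$, $V^\pi$, and $\lambda^\pi$ are at most $\kappa=\sqrt n/(1-\gamma)$.

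The regularizer $\phi$ is proper, closed, and convex. We absorb the policy constraint into it, so $\operatorname{dom}\phi\subseteq\Pi$. The problem is
$$
\min_{\pi,V}\ \phi(\pi)-\mu^\top V\quad\text{subject to}\quad R(\pi,V)=0 .
$$
Its reduced objective is $b=\phi-J$, where $J(\pi)=\mu^\top V^\pi$. Let
$$
g(V,\lambda)_{s,a}=\lambda_s\big(r(s,a)+\gamma P(\cdot\mid s,a)^\top V\big),
$$
so that $\nabla J(\pi)=g(V^\pi,\lambda^\pi)$.

**Definition 3.1 (Residual and slope).** The squared KKT residual of [1] and the slope of $b$ are
$$
G(\pi,V,\lambda)=\operatorname{dist}^2\big(g(V,\lambda),\partial\phi(\pi)\big)+\|M_\pi^\top\lambda-\mu\|^2+\|R(\pi,V)\|^2,
$$
$$
\sigma(\pi)=\operatorname{dist}\big(\nabla J(\pi),\partial\phi(\pi)\big).
$$

Both $\|V-V^\pi\|$ and $\|\lambda-\lambda^\pi\|$ are at most $\kappa\sqrt G$, and $g$ is affine in each argument. Hence, for every $(V,\lambda)$,
$$
\sigma(\pi)\le C(\sqrt G+G).\tag{1}
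$$

### 3.1 Controlled Markov sampling

Before batch $k$, the algorithm chooses a length $m_k$ and a behavior policy whose entries are at least a fixed $\alpha>0$. Both may depend on the whole history $\mathcal F_k$. It runs this policy for $m_k$ steps, resetting with probability $1-\gamma$ at each step.

The non-reset transitions give empirical rows $\widehat P_k,\widehat r_k$. Unvisited rows receive fixed defaults. Reward noise is conditionally centered, with conditional fourth moment at most $3$. Write
$$
\nu_k(\pi)=\|\widehat P_{\pi,k}-P_\pi\|+\|\widehat r_{\pi,k}-r_\pi\|,\qquad \nu_k=\max_{\pi\in\Pi}\nu_k(\pi).
$$

### 3.2 Bellman-ADMM

Let $\mathcal L=\phi(\pi)-\mu^\top V+\langle\lambda,R\rangle+\frac\beta2\|R\|^2$. Hats denote the model of batch $k$. For fixed $\beta,\eta_\pi,\eta_V>0$, Algorithm 1 of [1] is
$$
\begin{aligned}
\pi^{k+1}&=\arg\min_\pi\ \widehat{\mathcal L}(\pi,V^k,\lambda^k)+\|\pi-\pi^k\|^2/(2\eta_\pi),\\
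V^{k+1}&=\arg\min_V\ \widehat{\mathcal L}(\pi^{k+1},V,\lambda^k)+\|V-V^k\|^2/(2\eta_V),\\
\lambda^{k+1}&=\lambda^k+\beta\widehat R(\pi^{k+1},V^{k+1}).
\end{aligned}
$$

An *instance* consists of an MDP, its noise law, a regularizer, and a starting point with $\pi^0\in\operatorname{dom}\phi$ and $\|V^0\|,\|\lambda^0\|\le\kappa$. Positive constants $c,C$ may depend on $n,A,\gamma,\alpha,\beta,\eta_\pi,\eta_V$ and the defaults. They never depend on the instance or on $\varepsilon$.

Write $G_k=G(\pi^k,V^k,\lambda^k)$ and $\Delta V_k=V^k-V^{k-1}$, with other increments defined similarly.

**Assumption 3.2 (Parameter margin).**
$$\beta>\max\{60\kappa^2/\eta_V,\ 30\eta_\pi\kappa^4L^2\|\mu\|^2\},$$
where $L=\gamma\sqrt A$ is a Lipschitz constant of $\pi\mapsto M_\pi$.

This is the margin of [1]. Only our upper bounds use it.

## 4 Resolvent Curvature and Lyapunov Descent

Define the linearization error
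$$B(\pi,\pi')=J(\pi')-J(\pi)-\langle\nabla J(\pi),\pi'-\pi\rangle.$$

**Lemma 4.1 (Curvature in $n-1$ directions).** We have
$$
B(\pi,\pi')=\gamma(\lambda^\pi)^\top(P_{\pi'}-P_\pi)(V^{\pi'}-V^\pi).\tag{2}
$$
Moreover, $\Pi$ is covered by at most $C$ sets $U_i$, with maps $u_i:U_i\to\mathbb R^{n-1}$ bounded by $C$, such that
$$
B(\pi,\pi')\le\tfrac12\|u_i(\pi')-u_i(\pi)\|^2\qquad(\pi,\pi'\in U_i).
$$

Let $\mathcal V(\delta)$ be the open $\delta$-neighborhood of $\{b(\pi):\sigma(\pi)\le\delta\}$. Let $\omega_n(\delta)$ be the supremum of its Lebesgue measure over all instances.

**Lemma 4.2 (Near-stationary values).** For every $n$, $\omega_n(\delta)\le C(1+\delta)$. As $\delta\to0$,
$$
\omega_1(\delta)=O(\delta),\qquad\omega_2(\delta)=O(\sqrt\delta),\qquad\omega_3(\delta)=o(1).
$$

The next two lemmas connect this geometry to the iterates.

**Lemma 4.3 (Value–dual tracking).** Put
$$e_k^2=\|V^k-V^{\pi^k}\|^2/\eta_V+\|\lambda^k-\lambda^{\pi^k}\|^2/\beta$$
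and $\theta=(1+\beta\eta_V/\kappa^2)^{-1/2}<1$. For all positive parameters,
$$
e_{k+1}\le\theta e_k+C\big(\|V^{\pi^{k+1}}-V^{\pi^k}\|+\|\lambda^{\pi^{k+1}}-\lambda^{\pi^k}\|+\nu_k(\pi^{k+1})\big).
$$

**Lemma 4.4 (Pathwise descent, after [1]).** Let
$$\Phi_k=\mathcal L(\pi^k,V^k,\lambda^k)+\|\Delta V_k\|^2/(8\eta_V),\qquad E_k=\nu_k^2+\nu_{k-1}^2.$$
Under Assumption 3.2, if $k\ge1$ and $\nu_0,\dots,\nu_k\le1$, then $G_{k+1}\le C$ and
$$
\Phi_{k+1}\le\Phi_k-cG_{k+1}+CE_k,\qquad|\Phi_{k+1}-b(\pi^{k+1})|\le C(G_{k+1}+E_k).
$$

## 5 KKT Complexity Below Four States

The guarantee in [1] concerns a uniformly random iterate. Under that criterion, the first iterate alone can contribute order $1/T$ after $T$ iterations. To measure how soon the algorithm reaches a small residual, we consider its best iterate.

**Theorem 5.1 (Upper bounds).** Suppose Assumption 3.2 holds. There are a constant $C_0$ and numbers $T_n(\varepsilon)=O(\varepsilon^{-1})$, with
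$$
T_1(\varepsilon)=O(\varepsilon^{-1/2}),\qquad T_2(\varepsilon)=O(\varepsilon^{-3/4}),\qquad T_3(\varepsilon)=o(\varepsilon^{-1}),
$$
such that, for every instance and $0<\varepsilon\le1$, the batches $m_k=\lceil C_0/\varepsilon\rceil$ give
$$
\mathbb P\Big(\min_{k\le T_n(\varepsilon)}G_k\le\varepsilon\Big)\ge0.9 .
$$
The run uses $O(T_n(\varepsilon)/\varepsilon)$ samples.

## 6 Lower Bounds for Adaptive Batch Schedules

Let $K_\varepsilon$ be the first $k$ such that $G(\pi^k,V,\lambda)\le\varepsilon$ for *some* pair $(V,\lambda)$. Let $N_\varepsilon=\sum_{k<K_\varepsilon}m_k$. Lower bounds on these quantities apply to any selected iterate, including the companion iterates of [1].

**Theorem 6.1 (Four states force both rates).** Fix $n\ge4$, $A=16$, any discount, and any $\beta,\eta_\pi,\eta_V>0$. There is an MDP with the following property. For every sufficiently small $\varepsilon$, there are a convex regularizer and a starting point such that every adaptive schedule with $m_k\ge C\log(1/\varepsilon)$ satisfies
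$$
\mathbb P\big(K_\varepsilon\ge c\,\varepsilon^{-1}\ \text{ and }\ N_\varepsilon\ge c\,\varepsilon^{-2}\big)\ge0.9 .
$$
The initial value and multiplier are exact: $V^0=V^{\pi^0}$ and $\lambda^0=\lambda^{\pi^0}$.

**Theorem 6.2 (Fewer states).** With the same quantifiers and probability, the following bounds hold.

1. For $n=3$ and each $p\in(1,2)$, $K_\varepsilon\ge c_p\varepsilon^{-p/2}$ and $N_\varepsilon\ge c_p\varepsilon^{-1-p/2}$.
2. For $n=2$, one instance has $K_\varepsilon\ge c\varepsilon^{-3/4}$ and another has $N_\varepsilon\ge c\varepsilon^{-3/2}$.
3. For $n=1$, $K_\varepsilon\ge c\varepsilon^{-1/2}$.

To see the mechanism for $n=4$, put $\delta\asymp\sqrt\varepsilon$. Three curvature directions accommodate a track of length $1/\delta$, along which the objective has slope of order $\delta$. The policy moves $O(\delta)$ per iteration, so it needs order $\delta^{-2}$ iterations.

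The track also has order $\delta^{-2}$ gates. Crossing a gate requires two reward estimates to be within $O(\delta)$ of their means. A batch of length $m$ achieves this with probability $O(\delta^2m)$. The total cost is therefore of order at least $\delta^{-4}$ samples.

**Corollary 6.3 (Morse–Sard threshold).** If $n\le3$, the objective values of KKT points have Lebesgue measure zero for every convex regularizer. If $n\ge4$, there is a convex-regularized instance with an arc of KKT points along which the objective is continuous and strictly decreasing.

## 7 Conclusion

For convex regularizers, four states are necessary and sufficient for the orders proved in [1] to be tight. Adaptive batching and iterate selection do not improve them. The lower bounds concern this algorithm with fixed parameters and batches of at least logarithmic size. They are not minimax bounds over all methods. We have not determined the sample exponents for one and two states, or the subpolynomial gain for three.

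## References

1. Z. Peng. Markovian nonconvex ADMM for reinforcement learning: Bellman-resolvent stability beyond smooth blocks. arXiv:2609.36859, 2026.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
3. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
4. Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
5. C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.
6. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.
7. S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
8. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
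9. S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 1992.
10. J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS* 362, 2010.
11. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
12. R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.
13. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
14. S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
15. G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6, 1958.
16. S. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. AMS* 117, 1993.
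17. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

## Appendix A. Proof Map and Cited Results

Appendix B proves the upper bounds, passing from curvature to near-stationary values and then to iteration counts. Appendix C constructs the regularizer, follows the iterates, counts gates, and builds the tracks. We use four earlier results.

- **(F1)** $\mathbb E[\nu_k^2\mid\mathcal F_k]\le C/m_k$ [1, Lemma 4.1].
- **(F2)** Conditionally on $\mathcal F_k$, each state–action pair receives at least $cm_k$ non-reset transitions, except with probability $Ce^{-cm_k}$ [1, Lemma B.1].
- **(F3)** If $E\subset\mathbb R^2$ is compact and $f:E\to\mathbb R$ satisfies $|f(u)-f(u')|\le C\|u-u'\|^2$, then $f(E)$ is Lebesgue-null. Indeed, $f$ extends to a $C^{1,1}$ function with zero gradient on $E$ [15], and the critical values of a $C^{1,1}$ function on the plane are null [16].
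- **(F4)** For an integer $D$ and $1<p<D$, there is $\Xi:[0,1]\to\mathbb R^D$ with $c|s-s'|^{1/p}\le\|\Xi(s)-\Xi(s')\|\le C|s-s'|^{1/p}$ [17, Section 4].

The proofs of (F1) and (F2) use only the fixed data of Section 3, so their constants are uniform over instances. The constants in (F4) depend on $p$ and $D$.

## Appendix B. Curvature, Descent, and Upper Bounds

### B.1 Resolvent curvature

*Proof of Lemma 4.1.* Use primes for quantities at $\pi'$ and $\Delta$ for differences. Since $\mu^\top=\lambda^\top M$,
$$
J'-J=\lambda^\top(MV'-r)=\lambda^\top(\Delta r+\gamma\,\Delta P\,V').
$$
The linear term is $\lambda^\top(\Delta r+\gamma\,\Delta P\,V)$, which proves (2). The identity $M'^\top\lambda'=M^\top\lambda$ then gives
$$B=\langle M'^\top\Delta\lambda,\Delta V\rangle.$$

Choose a finite $1/\kappa$-net $\{M_i\}$, in operator norm, of the matrices $I-\gamma P$ with $P$ stochastic. Let $\mathsf P$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^{n-1}$. Set
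$$
U_i=\{\pi:\|M_\pi-M_i\|\le1/\kappa\},\qquad u_i(\pi)=\mathsf P(M_i^\top\lambda^\pi+V^\pi).
$$
For $\pi,\pi'\in U_i$, put $y=M_i^\top\Delta\lambda$ and $w=\mathsf P\Delta V$. We have $\mathbf 1^\top\Delta\lambda=0$ and $M_i\mathbf 1=M'\mathbf 1=(1-\gamma)\mathbf 1$. Thus $y$ and $M'^\top\Delta\lambda$ lie in $\mathbf 1^\perp$. They differ by at most $\|\Delta\lambda\|/\kappa\le\|y\|$. Therefore
$$
B\le\langle y,w\rangle+\|y\|\|w\|\le\tfrac12\|y+w\|^2=\tfrac12\|\Delta u_i\|^2.\qquad\square
$$

*Proof of Lemma 4.2.* Convexity of $\phi$ gives
$$b(\pi')\ge b(\pi)-\sigma(\pi)\|\pi'-\pi\|-B(\pi,\pi').$$
If $\pi,\pi'\in U_i$ both have slope at most $\delta$, applying this in both orders yields
$$
|b(\pi)-b(\pi')|\le\sqrt{2n}\,\delta+\tfrac12\|u_i(\pi)-u_i(\pi')\|^2.\tag{3}
$$
This proves $\omega_n(\delta)\le C(1+\delta)$.

For $\delta\le1$, cover the range of each $u_i$ by $O(\delta^{-(n-1)/2})$ cubes of side $\sqrt\delta$. By (3), each cube contributes a subset of an interval of length $O(\delta)$. This settles $n=1,2$.

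For $n=3$, suppose there are instances and $\delta_j\to0$ for which $\mathcal V(\delta_j)$ has measure bounded away from zero. The number of sets $U_i$ is bounded, so the same holds for the contribution of one $U_i$ in each instance. Take the closure of
$$
\{(u_i(\pi),b(\pi)):\pi\in U_i,\ \sigma(\pi)\le\delta_j\}
$$
and translate it vertically to meet height zero. By (3), these compact sets are uniformly bounded. A subsequence therefore converges in Hausdorff distance.

Again by (3), the limit is the graph of a function satisfying (F3). Its range is compact and null, so the measures of its shrinking neighborhoods tend to zero. Each such neighborhood eventually contains the translated contributions, a contradiction. $\square$

**Role.** These two lemmas are the source of the state-dependent exponents.

### B.2 Tracking and descent

*Proof of Lemma 4.3.* Evaluate $\widehat M,\widehat r$ at $\pi=\pi^{k+1}$. The value and dual updates are
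$$
V^{k+1}+\eta_V(\widehat M^\top\lambda^{k+1}-\mu)=V^k,\qquad\lambda^{k+1}-\beta(\widehat MV^{k+1}-\widehat r)=\lambda^k.\tag{4}
$$
For $j=k,k+1$, put $\xi_j=\big((V^j-V^\pi)/\sqrt{\eta_V},\,(\lambda^j-\lambda^\pi)/\sqrt\beta\big)$. Then
$$
(I+\mathsf S)\xi_{k+1}=\xi_k+O(\nu_k(\pi)),\qquad\mathsf S=\sqrt{\beta\eta_V}\begin{pmatrix}0&\widehat M^\top\\-\widehat M&0\end{pmatrix}.
$$
The matrix $\mathsf S$ is skew-symmetric, and $\|\widehat M^{-1}\|\le\kappa$. Hence
$$\|(I+\mathsf S)\xi\|^2=\|\xi\|^2+\|\mathsf S\xi\|^2\ge\theta^{-2}\|\xi\|^2.$$
Finally, $\|\xi_{k+1}\|=e_{k+1}$, and the triangle inequality compares $\|\xi_k\|$ with $e_k$. $\square$

*Proof of Lemma 4.4.* We repeat the calculation of [1, Lemmas 4.3–4.6] to verify that its constants do not depend on $\phi$. Lemma 4.3 bounds all values and multipliers through iteration $k+1$. Thus (4) gives
$$
\lambda^{k+1}=M_{\pi^{k+1}}^{-\top}(\mu-\Delta V_{k+1}/\eta_V)+O(\nu_k).\tag{5}
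$$
Subtracting consecutive identities yields
$$
\|\Delta\lambda_{k+1}\|^2\le4\kappa^4L^2\|\mu\|^2\|\Delta\pi_{k+1}\|^2+\frac{4\kappa^2}{\eta_V^2}\big(\|\Delta V_{k+1}\|^2+\|\Delta V_k\|^2\big)+CE_k.\tag{6}
$$
On bounded sets, $\widehat{\mathcal L}-\mathcal L$ is $C\nu_k$-Lipschitz. By Young's inequality, the primal steps decrease $\mathcal L$ by at least
$$
\|\Delta\pi_{k+1}\|^2/(4\eta_\pi)+\|\Delta V_{k+1}\|^2/(4\eta_V)-C\nu_k^2 .
$$
The dual step increases it by at most $3\|\Delta\lambda_{k+1}\|^2/(2\beta)+C\nu_k^2$. Assumption 3.2 and (6) now give
$$
\Phi_k-\Phi_{k+1}\ge D_k-CE_k,\qquad D_k=\frac{\|\Delta\pi_{k+1}\|^2}{20\eta_\pi}+\frac{\|\Delta V_{k+1}\|^2+\|\Delta V_k\|^2}{40\eta_V}.
$$
Policy optimality states that
$$
\widehat g(V^k,\lambda^{k+1}-\beta\widehat M\Delta V_{k+1})-\Delta\pi_{k+1}/\eta_\pi\in\partial\phi(\pi^{k+1}).
$$
Together with (4)–(6), this gives $G_{k+1}\le C(D_k+E_k)$. The descent inequality and the bound on $G_{k+1}$ follow.

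For the last assertion, use
$$
\mathcal L(\pi,V,\lambda)-b(\pi)=\langle\lambda-\lambda^\pi,R\rangle+\tfrac\beta2\|R\|^2=O(G)
$$
and $\|\Delta V_{k+1}\|^2\le C(G_{k+1}+\nu_k^2)$, which follows from (5). $\square$

### B.3 Counting iterations

*Proof of Theorem 5.1.* Fix the constants $c,C$ of Lemma 4.4. Let $g_j=2^j\varepsilon$, where $j\ge0$ ranges over indices with $g_j\le C$. For a sufficiently large constant $C_1$, define
$$
\chi=\sum_jg_j^{-1}\mathbf 1_{\mathcal V(C_1\sqrt{g_j})},\qquad W(t)=\int_{-\infty}^t\chi,\qquad I=\sum_j\frac{\omega_n(C_1\sqrt{g_j})}{g_j}.
$$
Then $0\le\chi\le2/\varepsilon$ and $0\le W\le I$.

Lemma 4.2 gives $I=O(\varepsilon^{-1})$ for every $n$. It gives $I=O(\varepsilon^{-1/2})$ for $n=1$ and $I=O(\varepsilon^{-3/4})$ for $n=2$. For $n=3$, dominated convergence gives $\varepsilon I\to0$.

Set $T=\lfloor4I/c\rfloor+1$. Since $T\varepsilon$ is bounded, we can fix $c'\le c/(24C)$ with $c'T\varepsilon\le1$. By (F1) and Markov's inequality, a large enough $C_0$ ensures
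$$
\sum_{k=0}^T\nu_k^2\le c'T\varepsilon
$$
with probability at least $0.9$. Work on this event, where Lemma 4.4 applies. Suppose that $G_{k+1}>\varepsilon$ for all $1\le k\le T$.

If $CE_k\le c\varepsilon/2$, choose $j$ with $g_j<G_{k+1}\le2g_j$. Then $\Phi_k\ge\Phi_{k+1}+cg_j/2$. The interval $[\Phi_{k+1},\Phi_{k+1}+cg_j/2]$ lies within $O(g_j)$ of $b(\pi^{k+1})$. Also $\sigma(\pi^{k+1})=O(\sqrt{g_j})$ by (1). Since $g_j\le C$, the interval lies in $\mathcal V(C_1\sqrt{g_j})$. Thus $W(\Phi_k)-W(\Phi_{k+1})\ge c/2$.

If $CE_k>c\varepsilon/2$, we still have $W(\Phi_k)-W(\Phi_{k+1})\ge-2CE_k/\varepsilon$. In both cases,
$$
W(\Phi_k)-W(\Phi_{k+1})\ge c/2-3CE_k/\varepsilon .
$$
Summing gives $I\ge cT/2-6Cc'T\ge cT/4$, contrary to the choice of $T$. Take $T_n(\varepsilon)=T+1$. $\square$

## Appendix C. Hard Instances

Throughout, $\eta=\eta_\pi$ and $\delta>0$ is sufficiently small.

### C.1 The MDP and its policy coordinates

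Let $d=\min\{n,4\}$. From every state, action $j\le d$ leads to state $j$, and all other actions lead to state $1$. Actions $5$ and $6$ have rewards $1$ and $-1$. All other mean rewards are zero. At state $1$, observations of actions $13$ and $15$ carry independent $N(0,1)$ noise. All other observations are exact.

Let $H=\{u\in\mathbb R^d:\sum_ju_j=0\}$, and set $u_s=0$ for $s>d$. Define
$$
X=\{x\in\mathbb R^2:\|x\|\le\delta\},\qquad Y=\{y=(u,v)\in H\times\mathbb R^3:\|y\|\le1/20\}.
$$
For $z=(x,u,v)\in X\times Y$, the policy $\pi[z]$ has the following entries. All unlisted entries equal $1/16$.

| State | Actions | Probabilities |
|---|---|---|
| every $s$ | $j\le d$ | $\frac1{16}+u_j/\sqrt{n+2}$ |
| every $s$ | $5,\ 6$ | $\frac1{16}\pm u_s/\sqrt{n+2}$ |
| $1$ | $5+2i,\ 6+2i$ for $i=1,2,3$ | $\frac1{16}\pm v_i/\sqrt2$ |
| $1$ | $11+2i,\ 12+2i$ for $i=1,2$ | $\delta+x_i/\sqrt2,\quad \frac18-\delta-x_i/\sqrt2$ |

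The map $z\mapsto\pi[z]$ is an affine isometry into $\Pi$. We use $z$ as a coordinate for functions of the policy. The quantities $P_\pi,r_\pi,V^\pi,\lambda^\pi$ depend only on $u$, with Lipschitz constants independent of $\delta$.

All rows of $P_{\pi[z]}$ are equal, and they change by $\Delta u/\sqrt{n+2}$. Hence $V^\pi$ differs from $r_\pi=2u/\sqrt{n+2}$ by a multiple of $\mathbf 1$. Since $\mathbf 1^\top\lambda^\pi=(1-\gamma)^{-1}$, identity (2) becomes
$$
B(\pi[z],\pi[z'])=c_B\|u'-u\|^2,\qquad c_B=\frac{2\gamma}{(1-\gamma)(n+2)}.\tag{7}
$$

### C.2 A convex regularizer along a track

Put $\Lambda=\max\{1,16\eta,26/c_B\}$. A small constant $a\in(0,1/2]$ will be fixed in Lemma C.3.

**Definition C.1 (Track).** A track of length $S$ and scale $\ell$ is a unit-speed $C^1$ curve $\Gamma=(u,v):[0,S]\to Y$ such that $\Gamma'$ is $1/\ell$-Lipschitz,
$$
\Lambda\delta\le\ell\le1,\qquad S\ge100\ell,\qquad\|u'\|\le a,
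$$
and
$$
\|u(t+\tau)-u(t)\|^2\ge\Lambda\delta\,q(\tau),\qquad q(\tau)=\min\{\tau^2/\ell,|\tau|\}.\tag{8}
$$

Given a track, define on $X\times[0,S]$
$$
w(x,t)=-\delta t+h(t)\|x\|^2,\qquad h(t)=\frac{2\ell}{\delta}\big(2+\sin(t/\ell)\big).
$$
Its derivative along the track is
$$
\partial_tw=-\delta+\frac{2\|x\|^2}{\delta}\cos(t/\ell)\in[-3\delta,\delta].\tag{9}
$$
We call the points $t$ with $\cos(t/\ell)=1$ *gates*.

**Lemma C.2 (Convex realization).** There is a finite convex function $f$ on $\mathbb R^2\times H\times\mathbb R^3$ such that, at every $z=(x,\Gamma(t))$ with $x\in X$:

1. $f(z)=J(z)+w(x,t)$;
2. $\nabla J(z)+(\nabla_xw,p)\in\partial f(z)$ whenever $\|p\|\le9\delta$ and $\langle p,\Gamma'(t)\rangle=\partial_tw$.

Define $\phi(\pi[z])=f(z)$ on $X\times Y$, and $\phi=+\infty$ elsewhere. Then $\sigma(\pi[x,\Gamma(t)])\ge\delta/2$ whenever $t<S$.

*Proof.* For each $z_0=(x_0,\Gamma(t))$ and each $p$ allowed in item 2, form
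$$
A_{z_0,p}(z)=J(z_0)+w(x_0,t)+\big\langle\nabla J(z_0)+(\nabla_xw(x_0,t),p),\,z-z_0\big\rangle .
$$
Such a $p$ exists by (9). Let $f$ be the supremum of these affine functions. Their coefficients are bounded, so $f$ is finite. Both items follow once we show that every $A_{z_0,p}$ is at most $J+w$ on $X\times\Gamma([0,S])$.

Take $z=(x_0+\xi,\Gamma(t+\tau))$ and write $\Delta h=h(t+\tau)-h(t)$. By (7), the difference $J+w-A_{z_0,p}$ at $z$ equals
$$
\begin{aligned}
c_B\|\Delta u\|^2&+\big[h(t+\tau)\|\xi\|^2+2\Delta h\langle x_0,\xi\rangle\big]+\|x_0\|^2\big[\Delta h-\tau h'(t)\big]\\
&-\big\langle p,\Gamma(t+\tau)-\Gamma(t)-\tau\Gamma'(t)\big\rangle .
\end{aligned}
$$
We bound the four terms in order.

- The first is at least $26\delta q(\tau)$, by (8).
- The second is at least $-\delta^2(\Delta h)^2/h(t+\tau)\ge-4\delta q(\tau)$. Here we use $h\ge2\ell/\delta$ and $|\Delta h|\le(2/\delta)\min\{|\tau|,2\ell\}$.
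- The third is at least $-4\delta q(\tau)$, since $|h'|\le2/\delta$ and $|h''|\le2/(\delta\ell)$.
- The fourth is at least $-9\delta\min\{\tau^2/(2\ell),2|\tau|\}\ge-18\delta q(\tau)$.

Their sum is nonnegative, as required.

By convexity of $\phi$, the initial rate of decrease of $b$ along a unit-speed $C^1$ curve is at most $\sigma$. On the set just considered, $b=w$. If $\|x\|\le\delta/2$, increasing $t$ decreases $w$ at rate at least $\delta/2$. Otherwise, moving $x$ toward zero decreases it at rate $2h\|x\|\ge2\ell\ge\delta/2$. $\square$

**Role.** The curvature of the return lets a convex regularizer produce the prescribed nonconvex objective. The freedom in $p$ will keep the iterates exactly on the track.

### C.3 The stochastic trajectory

Start at $z^0=(0,\Gamma(3\ell))$, with exact value and multiplier. Let $\zeta_k=(\widehat r_k(1,13),\widehat r_k(1,15))$. Call batch $k$ *regular* if every state–action pair has a non-reset transition and $\|\zeta_k\|\le a$.

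**Lemma C.3 (Confinement and gates).** There are constants $a,C_2$, independent of $\delta$ and the track, with the following property. As long as the batches are regular and $t_k\le S-\ell$:

1. the next policy is $\pi[x^{k+1},\Gamma(t_{k+1})]$, with $t_{k+1}\ge3\ell$ and $|t_{k+1}-t_k|\le8\eta\delta\le\ell/2$;
2. if $(t_k,t_{k+1}]$ contains a gate, then $\|\zeta_k\|\le C_2\ell$.

*Proof.* We use induction on $k$.

**Part (a): errors in the policy step.** On a regular batch, $\widehat P_k=P$. The noisy actions have policy probabilities below $2\delta$, so $\nu_k(\pi[z])\le3a\delta$. Each earlier step changed $u$ by at most $8\eta a\delta$. Since $e_0=0$, Lemma 4.3 gives $e_k\le Ca\delta$, with $C$ independent of $a$.

Write
$$
Q(z)=\langle\lambda^k,\widehat R(\pi[z],V^k)\rangle+\tfrac\beta2\|\widehat R(\pi[z],V^k)\|^2,
$$
$$
F=Q+J,\qquad \widetilde\lambda(z)=\lambda^k+\beta\widehat R(\pi[z],V^k).
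$$
The policy step minimizes the strongly convex function $f+Q+\|z-z^k\|^2/(2\eta)$ over $X\times Y$. The action table gives
$$
\nabla_vF=0,\qquad\nabla_xF=-\widetilde\lambda_1\zeta_k/\sqrt2.\tag{10}
$$
Also, $\nabla_uF$ is the $u$-component of $g(V^{\pi[z]},\lambda^{\pi[z]})-g(V^k,\widetilde\lambda)$.

Suppose $z=(x,\Gamma(t))$ and $|t-t_k|\le8\eta\delta$. Then $V^k-V^{\pi[z]}$, $\lambda^k-\lambda^{\pi[z]}$, and $\widehat R(\pi[z],V^k)$ all have norm at most $Ca\delta$. The same bound follows for $\widetilde\lambda-\lambda^{\pi[z]}$ and $\nabla_uF$. Fix $a$ small enough. Since $\lambda_1^\pi\ge1/n$, we obtain
$$
\|\nabla_yF\|\le\delta/4,\qquad\widetilde\lambda_1\ge1/(2n).\tag{11}
$$

**Part (b): the exact minimizer.** Minimize
$$
\Psi(x,t)=w(x,t)+F(x,\Gamma(t))+\frac{\|x-x^k\|^2+\|\Gamma(t)-\Gamma(t_k)\|^2}{2\eta}
$$
over $x\in X$ and $|t-t_k|\le8\eta\delta$. Since $8\eta\delta\le\ell/2$, the Lipschitz bound on $\Gamma'$ gives
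$$
\partial_t\Psi=\partial_tw+\langle\nabla_yF,\Gamma'(t)\rangle+\vartheta\,\frac{t-t_k}{\eta}\qquad\text{for some }\vartheta\in[\tfrac12,1].\tag{12}
$$
By (9) and (11), this is positive at the right endpoint and negative at the left endpoint. A minimizer $(x,t)$ therefore has $\partial_t\Psi=0$. Moreover, $-\nabla_x\Psi$ belongs to the normal cone of $X$ at $x$.

Put $z=(x,\Gamma(t))$ and
$$p=-\nabla_yF-(\Gamma(t)-\Gamma(t_k))/\eta.$$
Then $\|p\|\le9\delta$ and $\langle p,\Gamma'(t)\rangle=\partial_tw$. By Lemma C.2, $(\nabla_x\Psi,0)$ is a subgradient of the full policy objective at $z$. Thus $z$ is its unique minimizer over $X\times Y$, and $z^{k+1}=z$.

If $t_{k+1}<3\ell$, then $t_{k+1}\in[2.5\ell,3\ell)$, where $\partial_tw\le-\delta$. Equations (11) and (12) would force $t_{k+1}>t_k\ge3\ell$, a contradiction. This proves item 1.

**Part (c): crossing a gate.** Here $t_{k+1}>t_k$, so (11) and (12) give $\partial_tw<\delta/4$ at the new point. That point is within $\ell/2$ of a gate. If $\|x^{k+1}\|=\delta$, then (9) would give
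$$\partial_tw\ge(2\cos\tfrac12-1)\delta>\delta/4.$$
Hence $x^{k+1}$ is interior to $X$, and $\nabla_x\Psi=0$. By (10),
$$
\widetilde\lambda_1\|\zeta_k\|/\sqrt2\le2h\delta+2\delta/\eta\le(12+2/\eta)\ell .
$$
Item 2 follows from (11). $\square$

**Proposition C.4 (Cost of a track).** Let $\delta=C_3\sqrt\varepsilon$, where $C_3\ge1$ is sufficiently large. For the instance associated with any track, every adaptive schedule with $m_k\ge C\log(1/\varepsilon)$ satisfies
$$
\mathbb P\big(K_\varepsilon\ge cS/\delta\ \text{ and }\ N_\varepsilon\ge cS/\ell^3\big)\ge0.9 .
$$

*Proof.* By (1) and Lemma C.2, a track policy with $t<S$ has $G>\varepsilon$ for every $(V,\lambda)$.

Condition (8) gives $S\le1/\delta$. For $c\le1$, both claimed thresholds are therefore at most $\varepsilon^{-2}$. Only the first $\lceil\varepsilon^{-2}\rceil$ batches matter.

Given $\mathcal F_k$ and positive visit counts $n_1,n_2\le m_k$ for the noisy actions, the coordinates of $\zeta_k$ are independent centered Gaussians with variances $1/n_1$ and $1/n_2$. By (F2), a batch is irregular with conditional probability at most $Ce^{-cm_k}\le\varepsilon^3$. Thus all relevant batches are regular with probability at least $1-2\varepsilon$.

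On this event, accuracy $\varepsilon$ requires the track parameter to pass $S-\ell$. By Lemma C.3, this takes at least $(S-4\ell)/(8\eta\delta)$ iterations, which proves the iteration bound.

It also requires crossing at least $S/(10\ell)$ gates, at distinct iterations. Call a batch *quiet* if both noisy actions are observed and $\|\zeta_k\|\le C_2\ell$. Each crossing requires a quiet batch. The Gaussian density bound gives
$$
\mathbb P(\text{batch }k\text{ is quiet}\mid\mathcal F_k)\le C_2^2\ell^2m_k/2 .
$$
The event $m_0+\dots+m_k\le N$ is $\mathcal F_k$-measurable. Summing over $k$, the expected number of quiet batches completed within $N$ samples is at most $C_2^2\ell^2N/2$.

By Markov's inequality, at least $S/(10\ell)$ such batches occur with probability at most $5C_2^2\ell^3N/S$. This is at most $0.05$ when $N=cS/\ell^3$ and $c$ is small. $\square$

**Role.** The lower bounds now reduce to constructing long tracks.

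### C.4 Long tracks

**Lemma C.5 (Rounded snowflakes).** Let $1<p\le2$ and $p<D$. There is $c_*\in(0,1]$ such that, for every small $\ell$, some unit-speed $C^1$ curve $Z:[0,S]\to\mathbb R^D$ has a $1/\ell$-Lipschitz derivative and satisfies
$$
\|Z\|\le1/20,\qquad S\ge c_*\ell^{1-p},\qquad\|Z(t+\tau)-Z(t)\|^2\ge c_*\ell\,q(\tau).
$$

*Proof.* Scale the map in (F4) so that $\|\Xi\|\le1/40$. Round the points $\Xi(i\ell^p)$ to the lattice $2\ell\mathbb Z^D$. Join consecutive points by lattice paths with a bounded number of edges. Label each vertex by an index $i$ of a joining path containing it. The vertex is then within $C\ell$ of $\Xi(i\ell^p)$.

In the resulting graph, take a shortest path $z_0,\dots,z_m$ from the first rounded point to the last. By (F4), the labels of distinct vertices $z,z'$ differ by at most $C(\|z-z'\|/\ell)^p$. In particular, each edge changes the label by a bounded amount, so $m\ge c\ell^{-p}$.

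The graph distance between two vertices is at most a constant times one plus their label difference. Since our path is shortest and $p\le2$,
$$
|i-j|\le C(\|z_i-z_j\|/\ell)^p\le C\|z_i-z_j\|^2/\ell^2.\tag{13}
$$

At each interior vertex, join the midpoints of its two path edges by a segment or a tangent quarter circle of radius $\ell$. These pieces form a $C^1$ curve. Parametrized by arclength, it has the required length, location, and derivative bound.

Each piece lies in the ball of radius $\ell$ around its vertex and meets the boundary only at its endpoints. Nonconsecutive pieces are therefore disjoint. Up to translation and scaling, there are finitely many configurations of nearby pieces. It follows that nonconsecutive pieces $i,j$ are at distance at least $c\|z_i-z_j\|$. For points on these pieces, (13) bounds the squared distance below by $c\ell|\tau|$.

Two consecutive pieces form one of finitely many embedded $C^1$ arcs, up to similarity. On such an arc the squared distance is at least $c\tau^2$. These two estimates prove the last assertion. $\square$

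*Proof of Theorems 6.1 and 6.2.* Take $\delta=C_3\sqrt\varepsilon$.

**At least three states.** Put $D=\dim H$. Use $p=2$ if $n\ge4$, and any $p\in(1,2)$ if $n=3$. Apply Lemma C.5 with $\ell=\Lambda\delta/(c_*a^2)$. Identifying $\mathbb R^D$ with $H$ and with a subspace of $\mathbb R^3$, set
$$
\Gamma=(aZ,\sqrt{1-a^2}\,Z).
$$
This is a track with $\ell\asymp\delta$ and $S\ge c\delta^{1-p}$. Proposition C.4 gives $K_\varepsilon\ge c\delta^{-p}$ and $N_\varepsilon\ge c\delta^{-2-p}$.

**Two states.** Identify $H$ with $\mathbb R$. Put $\ell=1/40$ and $a_\delta=\sqrt{40\Lambda\delta}$. Let $u(t)=a_\delta t$, and let $v(t)$ traverse a circle of radius $1/40$ about zero at speed $\sqrt{1-a_\delta^2}$. For small $\delta$, this helix is a track of length $1/(40a_\delta)$. It gives $K_\varepsilon\ge c\delta^{-3/2}$.

For the sample bound, take $u(t)=at$ and $v(t)=(\sqrt{1-a^2}\,t,0,0)$. This is a track with $S=1/20$ and $\ell=\Lambda\delta/a^2$. It gives $N_\varepsilon\ge c\delta^{-3}$.

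**One state.** Let $\phi=-\delta v_1$ on the segment $x=0$, $v_2=v_3=0$, $0\le v_1\le1/20$, and let it be infinite elsewhere. Start at $v_1=0$. On regular batches, $Q$ is constant on this segment. Each step increases $v_1$ by $\eta\delta$ until it reaches the endpoint, and before then the slope is at least $\delta$. The probability estimate for regular batches and (1) give $K_\varepsilon\ge c/\delta$. $\square$

*Proof of Corollary 6.3.* A policy belongs to a KKT point exactly when its slope is zero. For $n\le3$, the KKT values lie in $\mathcal V(\delta)$ for every $\delta>0$. They are null by Lemma 4.2.

For $n\ge4$, use the MDP of Section C.1 with any fixed small $\delta$. By (F4), there is a continuous $\Xi:[0,1]\to H$ with $\|\Xi\|\le1/20$ and
$$c_B\|\Xi(s)-\Xi(s')\|^2\ge c|s-s'|.$$
Put $z_s=(0,\Xi(s),0)$. Define
$$
\phi(\pi[z])=\sup_{0\le s\le1}\big\{J(z_s)-cs+\langle\nabla J(z_s),z-z_s\rangle\big\}
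$$
on $X\times Y$, and let $\phi$ be infinite elsewhere. By (7), the supremum at $z_s$ is attained by the term with index $s$. Hence $\sigma(\pi[z_s])=0$ and $b(\pi[z_s])=-cs$ for every $s\in[0,1]$. $\square$
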